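\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
{\theorembodyfont{\upshape}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}}
\def\qed{\hfill \vrule height 5pt width 5pt depth 0pt \medskip}
\newcommand{\proof}{\noindent {\bf Proof. }}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\begin{frontmatter}

\title{One rough output mask defeats all smooth masks in generic nonlinear multiagent dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An output mask is a secret time-varying map that an agent applies to its state before transmitting it. Such masks have been proposed for hiding initial states on graphs in which no closed in-neighborhood contains another. We show that in nonlinear networks a single agent can remove this protection while following the protocol. It only has to choose for itself an admissible mask that is not infinitely differentiable on any time interval. For scalar agents on a strongly connected graph, and vector fields satisfying an explicit generic condition, its own trajectory then determines every initial state. The other masks can be arbitrary smooth maps with positive slope whose effect dies out asymptotically. For consensus on the graphs above, with an analytic Lipschitz coupling, generic weights and additive masks, this disclosure occurs if and only if the coupling is not affine. For tanh networks with affine masks it occurs for all positive weights and almost all initial states, provided no nontrivial graph symmetry fixes the agent. Conversely, under the neighborhood condition, additive masks with a Brownian derivative prevent exact recovery in nondegenerate Lipschitz networks.
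\end{abstract}

\end{frontmatter}

\section{Introduction}

Agents that solve a problem together must tell each other something about their states, and these messages can betray the data they started from. Differentially private algorithms limit the damage by adding noise, and in average consensus they pay for it with the exactness of the result \cite{Nozari}. Other methods perturb the messages in a way that leaves the limit unchanged \cite{Mo,Rezazadeh,Ye}. Altafini \cite{AltafiniCDC,Altafini} proposed a version of this idea for general nonlinear systems, called dynamical privacy. Each agent passes its state through an {\em output mask}, a time-varying map which it selects on its own and whose formula it keeps secret. The central assertion \cite[Prop.~2]{Altafini} is that a curious agent cannot recover the initial state of another, as long as no closed in-neighborhood of the graph contains another. Output masks have since been used in other settings, see e.g.\ \cite{WangHeLiao}.

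For linear consensus, protection under this graph condition has been proved \cite{Rezazadeh}, and for linear systems in general the privacy of initial states has been related to observability \cite{WangShi}. For nonlinear dynamics the assertion rests on an informal argument: every equation of another agent contains a signal that the curious agent does not hear, and every mask is an unknown function. A count seems to support it. The masks act as $n-1$ unknown inputs, and inverting a system requires at least as many outputs as inputs \cite{Hirschorn}.

This paper shows that nonlinearity overturns that count. The reason lies in a defining feature of the framework, namely that the curious agent also chooses its mask freely. We let it choose a {\em rough} one, i.e., one that is not $C^\infty$ on any time interval. This mask is fixed in advance, meets all the requirements of \cite{Altafini}, and can be as close as desired to an exponential mask in any finite number of derivatives. Its irregularities travel around the network. Nonlinear couplings modulate them by the hidden outputs, and smooth masks cannot imitate this modulation.

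We consider scalar agents on a strongly connected graph. The masks of the other agents are smooth, have positive slope, and have an effect that dies out. Their functional form is unknown and need not belong to a finitely parametrized family. Our main result (Theorem~\ref{thm:main}) says that if the vector field satisfies an explicit generic condition, then the trajectory of the curious agent alone determines all outputs and all initial states. It holds for every initial state and every choice of such masks.

Standard models have a special structure and need not be generic, so we treat two of them separately. For consensus with an analytic Lipschitz coupling function, additive masks and distinct weights on the edges leaving each node, we obtain a dichotomy (Theorem~\ref{thm:consensus}). Every coupling that is not affine leads to complete disclosure, whereas affine couplings do not under the graph condition above. For the tanh networks of \cite[Ex.~1]{Altafini} we allow any positive weights and any smooth masks that are affine in the state (Theorem~\ref{thm:tanh}). Almost every initial state is then disclosed, unless a nontrivial graph automorphism fixes the curious agent.

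Forbidding rough masks does not help. If the unknown data in these disclosure results range over a compact set, then an analytic mask and finitely many sufficiently accurate samples give $x(0)$ to any prescribed accuracy (Corollary~\ref{cor:finite}). What does help is roughness on the side of the other agents. Under the graph condition, additive masks with a Brownian derivative make exact recovery an event of probability zero, for Lipschitz vector fields that depend nondegenerately on their arguments (Theorem~\ref{thm:brownian}).

The closest earlier results concern networks without unknown inputs. Joly \cite{Joly} proved that a generic coupled cell network can be observed from one cell, see also \cite{BerrySauer}. Albertini and Sontag \cite{AlbertiniSontag}, and Vanelli and Hendrickx \cite{Vanelli}, showed that nonlinear node functions make constant weights identifiable from input-output behavior. Here there is an unknown function at every node but one, and only a single experiment. For reconstruction with unrestricted unknown inputs we refer to \cite{Martinelli}.

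Technically, we study the smooth relations that can hold along two trajectories which look the same to the curious agent. Roughness forces these relations to be invariant under a Lie algebra of vector fields. This step is an elementary relative of the universal input theorems of Sussmann \cite{Sussmann79} and Sontag and Wang \cite{SontagWang}, and of the pathwise Norris and Doob--Meyer lemmas \cite{FrizShekhar,HairerPillai}. The new step is an induction along the edges of the graph which eliminates the unknown masks. We also borrow the separation of subsystems by iterated brackets from ensemble control \cite{LiKhaneja}, and the linear independence of sigmoids from \cite{Sussmann92}. That nonlinearity can help in an inverse problem is known for wave equations \cite{KLU}.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} states the problem. Generic networks, consensus and tanh networks are studied in Sections~\ref{sec:generic}, \ref{sec:consensus} and~\ref{sec:tanh}, and Brownian masks in Section~\ref{sec:brownian}. The proofs are in the Appendix.

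\section{Preliminaries}
\label{sec:prelim}

Smooth means $C^\infty$. A $C^1$ function $w:[0,\infty)\to\R$ is {\em rough} if it is not smooth on any open interval. For vector fields $X$ and $Y$ we write $Xg$ for the derivative of a function $g$ along $X$, and $\ad_XY=[X,Y]$ for the Lie bracket.

Let $z(t)$ be a $C^1$ curve in a Euclidean space. A {\em relation at time $t$} is a smooth function $g$, defined near $z(t)$, such that $g(z(s))=0$ for all $s$ near $t$. We put
\begin{equation}
T_t=\{v:\ dg(z(t))\,v=0 \text{ for all relations $g$ at $t$}\}.
\label{eq:T}
\end{equation}
For a smooth regular curve $T_t$ is the tangent line. For a less regular curve it can be much larger. A smooth vector field $X$ is {\em tangent} on an open interval $I$ if $X(z(t))\in T_t$ for all $t\in I$. This depends only on the values of $X$ on the curve. A complex vector field is tangent if its real and imaginary parts are.

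Throughout the paper the graph is directed and strongly connected, has $n\geq2$ nodes, and has no self-loops. The in-neighbors of $k$ form the set $\cN_k$ and its out-neighbors the set $\cO_k$. The closed in-neighborhood is $\cS_k=\cN_k\cup\{k\}$.

\section{Problem formulation}
\label{sec:problem}

\subsection{Masked systems}

Let $f:\R^n\to\R^n$ be a smooth, publicly known vector field whose component $f_\ell$ depends only on the variables indexed by $\cS_\ell$. The masked system of \cite{Altafini} is
\begin{equation}
\dot x=f(y),\qquad y_\ell=h_\ell(t,x_\ell),\qquad x(0)=x_o ,
\label{eq:masked}
\end{equation}
where agent $\ell$ chooses the $C^1$ map $h_\ell$ and transmits $y_\ell$. The graph condition of \cite{Altafini,Mo,Rezazadeh} reads as follows.

\begin{assumption}
\label{ass:cover}
{\rm (No covering)} $\cS_i\not\subseteq\cS_k$ whenever $i\neq k$.
\end{assumption}

Our disclosure results hold whether or not it is satisfied.

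\begin{definition}
A {\em smooth mask} is a smooth map $h_\ell:[0,\infty)\times\R\to\R$ with $\partial h_\ell/\partial x_\ell>0$. It is {\em affine} if $h_\ell=\alpha_\ell(t)x_\ell+w_\ell(t)$, and {\em additive} if moreover $\alpha_\ell\equiv1$.
\end{definition}

All the masks proposed in \cite{Altafini} are smooth and affine. The main one is
\begin{equation}
h_\ell=(1+\phi_\ell e^{-\sigma_\ell t})(x_\ell+\gamma_\ell e^{-\delta_\ell t}).
\label{eq:vanishing}
\end{equation}

\subsection{The curious agent}

We fix a curious agent $j$, and let it use the mask
\[
h_j(t,x_j)=x_j+w(t),\qquad w\in C^1 .
\]
Here is a rough choice. Take an integer $m\geq1$ and numbers $\gamma\neq0$, $\delta>0$, $0<\epsilon<\delta/(\delta+3)$, and put
\begin{equation}
\begin{split}
w(t)&=\gamma e^{-\delta t}\big(1+\epsilon\,\omega(t)\big),\\
\omega(t)&=\sum_{p\geq1}2^{-p(m+1/2)}\cos(2^pt).
\end{split}
\label{eq:rough}
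\end{equation}
The function $\omega$ is of class $C^m$, and $\omega^{(m)}$ is a Weierstrass function, which is nowhere differentiable \cite{Hardy}. Hence $w$ is rough. Since $|\omega|<1$ and $|\dot\omega|<3$, the function $|w|$ is positive and decreases exponentially to zero. Thus $h_j$ has the properties P1--P5 that define a vanishing privacy mask in \cite{Altafini}. The same is true when the series in \eqref{eq:rough} is truncated.

\begin{definition}
Given $w$, a {\em run} consists of smooth masks $h_\ell$, $\ell\neq j$, and a solution $(x,y)$ of \eqref{eq:masked} on $[0,\infty)$ such that $y(t)-x(t)\to0$. Two runs $(h,x,y)$ and $(\tilde h,\tilde x,\tilde y)$ with the same $w$ are {\em confusable} if $y_j\equiv\tilde y_j$.
\end{definition}

The condition $y-x\to0$ is part of the definition of dynamical privacy in \cite{Altafini}. It implies
\begin{equation}
x_o=\lim_{t\to\infty}\Big(y(t)-\int_0^tf(y(s))\,ds\Big),
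\label{eq:recover}
\end{equation}
so two runs with the same $y$ have the same $x$. The masks of a run may be correlated with each other and may depend on $x_o$.

Agent $j$ also hears the outputs indexed by $\cN_j$, so any two runs that it cannot tell apart are confusable. If confusable runs always have the same initial state, then one fixed map sends $y_j$ to $x_o$, whichever smooth masks the other agents have chosen.

\section{Disclosure in generic nonlinear systems}
\label{sec:generic}

For $\ell\in\cO_k$, the response of agent $\ell$ to agent $k$ at a point $y$ is described by the sequence
\[
J_{\ell k}(y)=\Big(\frac{\partial^rf_\ell}{\partial y_k^r}(y)\Big)_{r\geq1}.
\]

\begin{definition}
The vector field $f$ is {\em separating} if the following holds for every $k$ and all $y,\tilde y\in\R^n$ with $y_k=\tilde y_k$. The spaces $V_\ell=\mathrm{span}\{J_{\ell k}(y),J_{\ell k}(\tilde y)\}$, $\ell\in\cO_k$, satisfy
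\begin{enumerate}
\item[S1:] each $V_\ell$ is nonzero, and their sum is direct;
\item[S2:] $\dim V_\ell=2$ whenever $y_\ell\neq\tilde y_\ell$.
\end{enumerate}
\end{definition}

In words, different listeners react differently to the same speaker, and the reaction of a listener depends on its own output. The condition does not involve the masks. Linear vector fields violate S2.

\begin{theorem}
\label{thm:main}
If $f$ is separating and $w$ is rough, then any two confusable runs satisfy $y\equiv\tilde y$ and $x\equiv\tilde x$. In particular $y_j$ determines the initial states of all agents.
\end{theorem}

Separating vector fields are generic, already within a finite-dimensional family of bounded analytic perturbations.

\begin{proposition}
\label{prop:generic}
Let $f^0$ be any smooth vector field on the graph. For Lebesgue almost every choice of polynomials $p_1,\ldots,p_n$ of degree at most $8n+1$, the vector field
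\[
f_\ell(x)=f^0_\ell(x)+p_\ell\big(\tanh x_k,\ k\in\cS_\ell\big)
\]
is separating.
\end{proposition}

\begin{example}
Let $f_\ell(x)=\sum_{k\in\cN_\ell}a_{\ell k}\tanh\big(\kappa_{\ell k}(x_k-x_\ell)\big)$ with $a_{\ell k},\kappa_{\ell k}>0$. With symmetric coefficients this is a saturated average consensus protocol. Suppose that for each $k$ the gains $\kappa_{\ell k}$, $\ell\in\cO_k$, are distinct. Then $f$ is separating by Lemma~\ref{lem:tanh} in the Appendix. Since $f$ is bounded, $x$ grows at most linearly, so the masks \eqref{eq:vanishing} and \eqref{eq:rough} produce a run from every $x_o$. Theorem~\ref{thm:main} applies to all of these runs.
\end{example}

\begin{remark}
With additive masks the outputs obey $\dot y_\ell=f_\ell(y)+\dot w_\ell$. Theorem~\ref{thm:main} then says that one known input and one scalar output determine $n-1$ unknown smooth inputs. This does not conflict with invertibility theory, because the known input is less regular than the unknown ones.
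\end{remark}

\begin{remark}
The proof of $y\equiv\tilde y$ is local in time. It therefore also covers $C^1$ masks that fail to be smooth at isolated instants, such as masks that are switched off in finite time.
\end{remark}

Neither exact measurements nor an exactly rough signal are needed for approximate recovery. Call $\theta=(x_o,(h_\ell)_{\ell\neq j})$ the {\em data} of a run, and give the masks the topology of uniform convergence of all derivatives on compact sets.

\begin{corollary}
\label{cor:finite}
Let $f$ be separating, and let $\mathcal K$ be a compact set of data of runs for the mask \eqref{eq:rough}. For each $\lambda>0$ there are an integer $N$, times $t_1,\ldots,t_q$ and $\eta>0$ with the following property. If agent $j$ truncates the series in \eqref{eq:rough} after $N$ terms and measures each $y_j(t_p)$ with error at most $\eta$, then any two data in $\mathcal K$ consistent with the measurements satisfy $\|x_o-\tilde x_o\|<\lambda$.
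\end{corollary}

The data lie in a separable Fr\'echet space. A probability law carried by a Borel set of data of runs therefore gives mass arbitrarily close to one to such a $\mathcal K$. Hence drawing smooth masks at random from a known law does not prevent recovery. The proof of the corollary uses only uniqueness and continuous dependence, so it also applies to the uniqueness statements of the next two sections.

\section{Disclosure in nonlinear consensus}
\label{sec:consensus}

Consider a consensus system with a single coupling function,
\begin{equation}
f_\ell(x)=\sum_{k\in\cN_\ell}a_{\ell k}\,\psi(x_k-x_\ell),\qquad a_{\ell k}>0 .
\label{eq:consensus}
\end{equation}
It need not be separating. For $\psi=\sin$, for instance, all the sequences $J_{\ell k}$ lie in one plane. We say that a run {\em reaches consensus} if $y_\ell-y_j\to0$ for all $\ell$.

\begin{assumption}
\label{ass:weights}
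{\rm (Distinct weights)} For each $k$, the numbers $a_{\ell k}$, $\ell\in\cO_k$, are pairwise distinct.
\end{assumption}

This holds for almost all weights, and for almost all symmetric weights on an undirected graph.

\begin{theorem}
\label{thm:consensus}
In \eqref{eq:consensus}, let $\psi$ be real analytic and nonconstant, with bounded derivative. Consider runs with additive masks.
\begin{enumerate}
\item[(a)] Let $\psi$ be not affine, let Assumption~\ref{ass:weights} hold and let $w$ be rough. Then $y-\tilde y$ is constant for any two confusable runs. If both runs reach consensus, then $x\equiv\tilde x$.
\item[(b)] Let $\psi$ be affine and let Assumption~\ref{ass:cover} hold. Take any $w$, any run, any $i\neq j$ and any $c\in\R$. Then there is a second run with the same $w$ and the same outputs on $\cS_j$, which coincides with the first for large $t$ and has $\tilde x_{o,i}=x_{o,i}+c$.
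\end{enumerate}
\end{theorem}

\begin{remark}
Under Assumptions~\ref{ass:cover} and~\ref{ass:weights}, smooth additive masks thus hide the initial states of \eqref{eq:consensus} from an agent with a rough mask exactly when $\psi$ is affine. The protection available in linear consensus is lost when $\psi(s)=s$ is replaced by $s+\mu\tanh s$ or by $s+\mu\sin s$, however small $\mu\neq0$ is.
\end{remark}

\section{Disclosure in networks with saturated interactions}
\label{sec:tanh}

The first example of \cite{Altafini} is the decision-making model
\begin{equation}
f_\ell(x)=-x_\ell+\sum_{k\in\cN_\ell}a_{\ell k}\tanh x_k,\qquad a_{\ell k}>0 .
\label{eq:tanh}
\end{equation}
It is not separating, since $J_{\ell k}$ does not depend on $y_\ell$. No condition on the weights is needed here.

\begin{theorem}
\label{thm:tanh}
Consider \eqref{eq:tanh} with $w$ rough, and two confusable runs with affine masks. Suppose that in the first run
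\begin{equation}
|y_1(t)|,\ldots,|y_n(t)|\ \text{are distinct and nonzero}
\label{eq:distinct}
\end{equation}
for a dense set of times $t$. Then for each $t$ there is an automorphism $\rho$ of the unweighted graph with $\rho(j)=j$ and $\tilde y_{\rho(k)}(t)=y_k(t)$ for all $k$. If the identity is the only automorphism fixing $j$, then $x\equiv\tilde x$.
\end{theorem}

\begin{remark}
For fixed masks and fixed $t$, the map $x_o\mapsto y(t)$ is a diffeomorphism of $\R^n$. Hence for almost every $x_o$, condition \eqref{eq:distinct} holds at all rational times.
\end{remark}

\begin{example}
Take \eqref{eq:tanh} on the cycle $1\to2\to3\to1$ with weights smaller than one. Agent $j=1$ uses \eqref{eq:rough} with $m=1$, and agents $2$ and $3$ use any smooth additive vanishing privacy masks. Assumption~\ref{ass:cover} holds. The masked system is a contraction with a vanishing input, so $x$ and $y$ tend to zero. All hypotheses of \cite[Prop.~2]{Altafini} are therefore met. Nevertheless, by Theorem~\ref{thm:tanh}, agent $1$ recovers almost every $x_o$ without knowing the other masks.

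The mechanism can be seen directly. Agent $1$ hears $y_3$ but not $y_2$. Differentiating the equation for $\dot y_3$ twice gives
\[
y_3^{(3)}=c\,\dot w+r,\quad c=a_{32}a_{21}\tanh'(y_2)\tanh'(y_1),
\]
where $c$ and $r$ are of class $C^1$. All the explicit terms in the unknown masks are contained in $r$. Since $\dot w$ is nowhere differentiable, there is only one decomposition of this form. So agent $1$ knows $c(t)$, and with it $|y_2(t)|$.
\end{example}

\section{Protection by Brownian masks}
\label{sec:brownian}

The smoothness of the other masks cannot be dropped from the preceding results. Let each agent $\ell\neq j$ transmit $y_\ell=x_\ell+w_\ell(t)$, with
\begin{equation}
w_\ell(t)=e^{-t}-\int_0^{\max(1-t,0)}B_\ell(s)\,ds ,
\label{eq:brownian}
\end{equation}
where $B=(B_\ell)_{\ell\neq j}$ is a random continuous path on $[0,1]$ with $B(0)=0$. These masks are of class $C^1$.

\begin{theorem}
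\label{thm:brownian}
Let Assumption~\ref{ass:cover} hold. Let $f$ be globally Lipschitz, with $\partial f_i/\partial x_k\neq0$ almost everywhere for all $i$ and $k\in\cS_i$. Suppose that the law of $(x_o,B)$ is absolutely continuous with respect to the product of Lebesgue measure and standard Wiener measure. Then for every fixed $w\in C^1$, every $i\neq j$ and every measurable function $\hat x$ of the trajectories $(y_\ell)_{\ell\in\cS_j}$,
\[
\mathbb P(\hat x=x_{o,i})=0 .
\]
\end{theorem}

\begin{remark}
If $x_o$ has a density, each agent may independently draw a Brownian motion conditioned to stay below $e^{-1}$. Then $w_\ell$ is positive and decreasing, so \eqref{eq:brownian} is a vanishing privacy mask in the sense of \cite{Altafini}. Theorem~\ref{thm:brownian} excludes exact recovery only. It is not a differential privacy guarantee.
\end{remark}

\section{Conclusions}

In the nonlinear networks studied here, a secret mask formula and the absence of covering neighborhoods do not give privacy. It also matters how regular the masks are relative to each other. An agent with a rough mask sees through the smooth masks of all the others, including those of agents that it never hears. Linear consensus is an exception within its own model class, so guarantees proved for it should not be carried over to nonlinear couplings.

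Our disclosure results establish uniqueness. They give no efficient decoder, and no bound on the precision required in Corollary~\ref{cor:finite}, which may be very high for distant agents. We have not treated vector-valued agents or masks with internal dynamics. It also remains open how large a finite gap in regularity is needed for disclosure.

\appendix
\section{Appendix}

\subsection{Auxiliary lemmas}

\begin{lemma}
\label{lem:tangent}
Let $z(t)$ be a $C^1$ curve on an open interval $I$.
\begin{enumerate}
\item[(a)] The bracket of two fields tangent on $I$ is tangent on $I$.
\item[(b)] If $\dot z=D(z)+\dot w\,E(z)$ with $D,E$ smooth and $w$ rough, then $D$ and $E$ are tangent on $I$.
\end{enumerate}
\end{lemma}

\proof Let $g$ be a relation at $t\in I$. It is also a relation at all nearby times.

(a) If $X$ and $Y$ are tangent, then $Xg$ and $Yg$ are relations at $t$. Hence $X(Yg)$ and $Y(Xg)$ vanish at $z(t)$, and so does $[X,Y]g$.

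(b) Differentiating $g(z)=0$ gives $Dg+\dot w\,Eg=0$ along the curve near $t$. Suppose that $Eg(z(t))\neq0$. Then near $t$
\[
\dot w=-\frac{Dg}{Eg}(z),\qquad \dot z=\Big(D-\frac{Dg}{Eg}\,E\Big)(z).
\]
The second equation has a smooth right hand side, so $z$ is smooth near $t$. By the first equation $w$ is smooth near $t$, a contradiction. Hence $Eg(z(t))=0$, and then $Dg(z(t))=0$.
\qed

We apply the lemma to two confusable runs and to the curve
\[
z(t)=(t,y(t),\tilde y(t))\in\R^{1+2n},\qquad t>0 .
\]
Write $\partial_\ell=\partial/\partial y_\ell$, $\tilde\partial_\ell=\partial/\partial\tilde y_\ell$ and $E_\ell=\partial_\ell+\tilde\partial_\ell$. For $\ell\neq j$ the map $(t,x_\ell)\mapsto(t,h_\ell(t,x_\ell))$, $t>0$, is a diffeomorphism onto an open set. Hence
\[
\dot y_\ell=\alpha_\ell(t,y_\ell)f_\ell(y)+v_\ell(t,y_\ell),
\]
where $\alpha_\ell=\partial h_\ell/\partial x_\ell>0$ and $v_\ell=\partial h_\ell/\partial t$ are smooth functions of $(t,y_\ell)$. Define $\tilde\alpha_\ell$ and $\tilde v_\ell$ in the same way for the second run. Put $\alpha_j=\tilde\alpha_j=1$, $v_j=\tilde v_j=0$, and
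\[
D=\frac{\partial}{\partial t}+\sum_\ell\big(\alpha_\ell f_\ell(y)+v_\ell\big)\partial_\ell
+\sum_\ell\big(\tilde\alpha_\ell f_\ell(\tilde y)+\tilde v_\ell\big)\tilde\partial_\ell .
\]
When no interval is named, tangency refers to $(0,\infty)$.

\begin{lemma}
\label{lem:pair}
Let $w$ be rough.
\begin{enumerate}
\item[(a)] $D$ and $E_j$ are tangent, and $\partial_j\notin T_t$ for all $t$.
\item[(b)] If $y_k-\tilde y_k$ is constant and $E_k$ is tangent, then for all $r\geq1$ so is
\begin{equation}
\sum_{\ell\in\cO_k}\Big(\alpha_\ell\,(\partial_k^rf_\ell)(y)\,\partial_\ell+\tilde\alpha_\ell\,(\partial_k^rf_\ell)(\tilde y)\,\tilde\partial_\ell\Big).
\label{eq:two}
\end{equation}
\item[(c)] If $\partial_k$ is tangent on $I$, then for all $r\geq1$ so is
\begin{equation}
\sum_{\ell\in\cO_k}\alpha_\ell\,(\partial_k^rf_\ell)(y)\,\partial_\ell .
\label{eq:one}
\end{equation}
\end{enumerate}
\end{lemma}

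\proof (a) We have $\dot z=D(z)+\dot w\,E_j$, so Lemma~\ref{lem:tangent}(b) applies. The function $y_j-\tilde y_j$ is a relation, and $\partial_j$ does not annihilate it.

(b) The field $\ad_{E_k}^rD$ is tangent by Lemma~\ref{lem:tangent}(a). Since $E_k$ is constant, this field is obtained by applying $E_k$ to the coefficients of $D$ a total of $r$ times. It equals \eqref{eq:two} plus a term $b\,\partial_k+\tilde b\,\tilde\partial_k$. Tangent vectors annihilate $y_k-\tilde y_k$, so $b=\tilde b$ on the curve. There the extra term is a multiple of $E_k$ and can be subtracted.

(c) The field $\ad^r_{\partial_k}D$ equals \eqref{eq:one} plus a multiple of $\partial_k$.
\qed

The next fact goes back to \cite{Sussmann92}. We include a proof.

\begin{lemma}
\label{lem:tanh}
Let $(b_p,\kappa_p)$ be finitely many distinct real pairs with $\kappa_p>0$. If $\sum_pc_p\tanh(b_p+\kappa_ps)$ is an affine function of $s\in\R$, then all $c_p$ are zero.
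\end{lemma}

\proof Otherwise choose $p$ with $c_p\neq0$ and $\kappa_p$ maximal among such indices. The $p$-th term has a pole at $s=(-b_p+\ii\pi/2)/\kappa_p$. Terms with smaller $\kappa$ have their poles farther from the real axis. Other terms with the same $\kappa$ have poles with a different real part. So the sum has a pole, whereas an affine function has none.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

{\em Step 1: no $\partial_k$ is tangent on any interval.} Suppose that $\partial_k$ is tangent on $I$. By S1 with $\tilde y=y$, the sequences $J_{\ell k}(y)$, $\ell\in\cO_k$, are linearly independent. Since $\alpha_\ell>0$, at each point the vectors \eqref{eq:one} span all the $\partial_\ell$, $\ell\in\cO_k$. These fields are therefore tangent on $I$. Repeating the argument along a directed path from $k$ to $j$ makes $\partial_j$ tangent on $I$, contrary to Lemma~\ref{lem:pair}(a).

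{\em Step 2: induction along the edges.} Call $k$ {\em exposed} if $y_k\equiv\tilde y_k$ and $E_k$ is tangent. Agent $j$ is exposed. Let $k$ be exposed, and fix $t$. Take a covector that annihilates $T_t$, and let $c_\ell,\tilde c_\ell$ be its values on $\partial_\ell,\tilde\partial_\ell$. By \eqref{eq:two},
\[
\sum_{\ell\in\cO_k}\big(c_\ell\alpha_\ell J_{\ell k}(y)+\tilde c_\ell\tilde\alpha_\ell J_{\ell k}(\tilde y)\big)=0 .
\]
By S1 each summand is zero. The covector was arbitrary, so for each $\ell\in\cO_k$ and each $r\geq1$
\begin{equation}
\alpha_\ell\,(\partial_k^rf_\ell)(y)\,\partial_\ell+\tilde\alpha_\ell\,(\partial_k^rf_\ell)(\tilde y)\,\tilde\partial_\ell\in T_t .
\label{eq:single}
\end{equation}
Suppose that $y_\ell\neq\tilde y_\ell$ at some time, and hence on an interval. There, by S2, the vectors \eqref{eq:single} span the plane of $\partial_\ell$ and $\tilde\partial_\ell$. This contradicts Step~1, so $y_\ell\equiv\tilde y_\ell$.

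Now $y_\ell-\tilde y_\ell$ is a relation, so the vectors \eqref{eq:single} are multiples of $E_\ell$. By S1 at least one of them is nonzero at each time. Hence $E_\ell$ is tangent and $\ell$ is exposed.

By strong connectivity all agents are exposed. Thus $y\equiv\tilde y$, and \eqref{eq:recover} gives $x\equiv\tilde x$.
\qed

\subsection{Proof of Proposition~\ref{prop:generic}}

Put $R=4n$. Fix $k$ and a subset $P\subseteq\cO_k$. Let $U_P\subseteq\R^{2n}$ be the open set of pairs $(y,\tilde y)$ whose restrictions to $\cS_\ell$ differ for every $\ell\in P$. Form the matrix $M$ whose columns are the first $R$ entries of $J_{\ell k}(y)$, $\ell\in\cO_k$, and of $J_{\ell k}(\tilde y)$, $\ell\in P$. It has $q\leq2n$ columns.

Polynomials of degree at most $2R+1$ realize arbitrary derivatives up to order $R$ at two distinct points. Indeed, take the $(R+1)$-th power of an affine function that vanishes at one of the points but not at the other. Multiply it by a suitable polynomial of degree at most $R$, and add the analogous expression with the points exchanged. The componentwise $\tanh$ is a diffeomorphism onto its image. So for each $(y,\tilde y)\in U_P$ the matrix $M$ is a surjective affine function of the coefficient vector $c$ of $p_1,\ldots,p_n$, and $(c,y,\tilde y)\mapsto M$ is a submersion.

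The matrices of rank less than $q$ form finitely many submanifolds of codimension at least $R-q+1>2n$. Their preimages have dimension smaller than that of the space of coefficients, so they project onto null sets of $c$. Discard these sets for all $k$ and $P$.

For any remaining $c$ and any $(y,\tilde y)$, let $P$ consist of all $\ell\in\cO_k$ for which the restrictions to $\cS_\ell$ differ. Then $M$ has independent columns, and $J_{\ell k}(\tilde y)=J_{\ell k}(y)$ for $\ell\notin P$. This gives S1 and S2.
\qed

\subsection{Proof of Corollary~\ref{cor:finite}}

The pairs $(\theta,\tilde\theta)\in\mathcal K^2$ with $\|x_o-\tilde x_o\|\geq\lambda$ form a compact set. By Theorem~\ref{thm:main}, each such pair has $y_j(t)\neq\tilde y_j(t)$ at some time, and $y_j(t)$ depends continuously on the data. By compactness there are $t_1,\ldots,t_q$ and $\eta>0$ such that
\[
\max_p|y_j(t_p)-\tilde y_j(t_p)|>4\eta
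\]
for all these pairs. The truncations of \eqref{eq:rough} converge uniformly to $w$. By continuous dependence and compactness of $\mathcal K$, for large $N$ the corresponding solutions exist up to $\max_pt_p$ and each sample changes by less than $\eta$. The maximum above then still exceeds $2\eta$. Hence no such pair is consistent with the same measurements.
\qed

\subsection{Proof of Theorem~\ref{thm:consensus}}

(a) Here $\alpha_\ell=\tilde\alpha_\ell=1$. The function $\psi'$ is bounded and nonconstant, so it is a tempered distribution and not a polynomial. The support of its Fourier transform therefore contains a point $\xi\neq0$, which we fix.

{\em Step 1: reduction to a sinusoidal coupling.} Suppose that $y_k-\tilde y_k$ is constant and $E_k$ is tangent. For $\ell\in\cO_k$ write $a_\ell=a_{\ell k}$, $d_\ell=y_k-y_\ell$, $\tilde d_\ell=\tilde y_k-\tilde y_\ell$, and
\[
U_\ell=e^{\ii\xi d_\ell}\,\partial_\ell+e^{\ii\xi\tilde d_\ell}\,\tilde\partial_\ell .
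\]
Fix $t$ and a covector annihilating $T_t$, with values $c_\ell,\tilde c_\ell$ on $\partial_\ell,\tilde\partial_\ell$. By \eqref{eq:two}, the analytic function
\[
s\mapsto\sum_{\ell\in\cO_k}a_\ell\big(c_\ell\,\psi'(d_\ell+s)+\tilde c_\ell\,\psi'(\tilde d_\ell+s)\big)
\]
vanishes at $s=0$ with all its derivatives, hence identically. Its Fourier transform is that of $\psi'$ multiplied by the smooth function
\[
\zeta\mapsto\sum_{\ell\in\cO_k}a_\ell\big(c_\ell e^{\ii\zeta d_\ell}+\tilde c_\ell e^{\ii\zeta\tilde d_\ell}\big).
\]
This function must therefore vanish at $\zeta=\xi$. As $t$ and the covector were arbitrary, $U=\sum_\ell a_\ell U_\ell$ is tangent.

{\em Step 2: separation of the out-neighbors.} The fields $U_\ell$, $\overline{U_\ell}$ and $E_\ell$ commute with those of any other index in $\cO_k$, and
\[
[U_\ell,\overline{U_\ell}]=2\ii\xi E_\ell,\qquad[E_\ell,U_\ell]=-\ii\xi U_\ell .
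\]
Hence $Z=[U,\overline U]/(2\ii\xi)=\sum_\ell a_\ell^2E_\ell$ is tangent, and so are the fields
\[
\ad_Z^pU=(-\ii\xi)^p\sum_{\ell\in\cO_k}a_\ell^{2p+1}U_\ell,\qquad p\geq0 .
\]
The numbers $a_\ell^2$ are distinct and nonzero. Inverting a Vandermonde matrix shows that each $U_\ell$ is tangent. Consequently $E_\ell$ is tangent, and so is
\begin{equation}
U_\ell-e^{\ii\xi\tilde d_\ell}E_\ell=\big(e^{\ii\xi d_\ell}-e^{\ii\xi\tilde d_\ell}\big)\,\partial_\ell .
\label{eq:phase}
\end{equation}

{\em Step 3: no $\partial_k$ is tangent on any interval.} Suppose instead that $\partial_k$ is tangent on $I$. Repeat Steps~1 and~2 on $I$, starting from \eqref{eq:one} and omitting all terms with a tilde. This shows that $e^{\ii\xi d_\ell}\partial_\ell$, and hence $\partial_\ell$, is tangent on $I$ for every $\ell\in\cO_k$. Following a directed path to $j$ contradicts Lemma~\ref{lem:pair}(a).

{\em Step 4: induction.} Let $k$ be as in Step~1 and $\ell\in\cO_k$. By \eqref{eq:phase} and Step~3, $\xi(d_\ell-\tilde d_\ell)\in2\pi\mathbb Z$ at all times. By continuity $d_\ell-\tilde d_\ell$ is constant, and so is $y_\ell-\tilde y_\ell$. Since $E_\ell$ is tangent, $\ell$ satisfies the hypothesis of Step~1 as well. Starting from $j$ we reach every agent, so $y-\tilde y$ is constant. If both runs reach consensus, this constant is zero because $y_j\equiv\tilde y_j$. Then \eqref{eq:recover} gives $x\equiv\tilde x$.

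(b) Now $f(x)=Fx+f(0)$, where $F_{\ell k}\neq0$ exactly when $k\in\cS_\ell$. By Assumption~\ref{ass:cover} there is $k\in\cS_i\setminus\cS_j$. Let $e_k$ be the $k$-th unit vector, and let $u$ be a smooth compactly supported function with $F_{ik}\int_0^\infty u=-c$. Put
\[
\tilde y=y+u\,e_k,\qquad\tilde x(t)=x(t)-Fe_k\int_t^\infty u(s)\,ds .
\]
Then $\dot{\tilde x}=f(\tilde y)$. The new additive masks $\tilde y-\tilde x$ differ from $y-x$ by a smooth function that vanishes for large $t$. Its $j$-th component is zero, because $k\neq j$ and $F_{jk}=0$. This is the required run.
\qed

\subsection{Proof of Theorem~\ref{thm:tanh}}

Put $W_{\ell k}(t)=\alpha_\ell(t)a_{\ell k}$, with $a_{\ell k}=0$ for $k\notin\cN_\ell$, and let $W_k$ be the $k$-th column of $W$. Define $\tilde W$ in the same way. The $y$-part of $D$ is $\sum_kW_k\tanh y_k$ plus a term affine in $y$, and similarly for the $\tilde y$-part.

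Every time interval contains an open interval $I$ on which \eqref{eq:distinct} holds, and on which each equation $\tilde y_i=y_k$ or $\tilde y_i=-y_k$ holds everywhere or nowhere. To find $I$, go through these finitely many equations and shrink the interval whenever one of them fails somewhere. On $I$ let
\[
C_k=\{i:\ |\tilde y_i|=|y_k|\},\qquad\tilde y_i=\varepsilon_iy_k\ \text{ for }i\in C_k .
\]
The sets $C_k$ are disjoint, the signs $\varepsilon_i$ are constant, $j\in C_j$ and $\varepsilon_j=1$. Write $(\beta,\tilde\beta)$ for the field $\sum_\ell(\beta_\ell\partial_\ell+\tilde\beta_\ell\tilde\partial_\ell)$. If it is tangent on $I$, then
\begin{equation}
\tilde\beta_i=\varepsilon_i\beta_k\qquad\text{for all $k$ and all $i\in C_k$}.
\label{eq:match}
\end{equation}
Define $G_k=\big(W_k,\sum_{i\in C_k}\varepsilon_i\tilde W_i\big)$.

We claim that if $G=(\beta(t),\tilde\beta(t))$ is smooth and tangent on $I$, and $\beta_k$ has no zero in $I$, then $G_k$ is tangent on $I$. For $r\geq2$ the affine terms of $D$ and the time derivative of $G$ drop out of $\ad_G^rD$. This tangent field thus equals the $r$-th derivative at $s=0$ of
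\[
\sum_p\tanh(y_p+s\beta_p)(W_p,0)+\sum_i\tanh(\tilde y_i+s\tilde\beta_i)(0,\tilde W_i).
\]
Fix $t\in I$ and apply a covector annihilating $T_t$ to this expression. The result is analytic in $s$, and its derivatives of order $r\geq2$ vanish at $0$. So it is affine in $s$. By \eqref{eq:distinct} and \eqref{eq:match}, the functions in the sum that equal $\pm\tanh(y_k+s\beta_k)$ are exactly those with $p=k$ or $i\in C_k$. Discard the constant terms, use that $\tanh$ is odd to make all slopes positive, and collect equal terms. Lemma~\ref{lem:tanh} then shows that the covector annihilates $G_k$. This proves the claim.

Applying the claim to $E_j$ shows that $G_j$ is tangent on $I$. Since $W_{\ell k}>0$ for $\ell\in\cO_k$, strong connectivity then makes every $G_k$ tangent on $I$.

Suppose that some $C_k$ is empty. Then $G_k=(W_k,0)$, and \eqref{eq:match} forces $C_\ell$ to be empty for all $\ell\in\cO_k$. Following a path to $j$ contradicts $j\in C_j$. So the $n$ disjoint sets $C_k$ are nonempty. Hence $C_k=\{\rho(k)\}$ for a permutation $\rho$ with $\rho(j)=j$. Applied to $G_k$, equation \eqref{eq:match} becomes
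\[
\varepsilon_{\rho(k)}\tilde W_{\rho(\ell)\rho(k)}=\varepsilon_{\rho(\ell)}W_{\ell k}\qquad\text{for all }\ell,k .
\]
Both matrices are positive on the edges and zero elsewhere. So $\rho$ is an automorphism, and the signs agree along edges and all equal $1$. Thus $\tilde y_{\rho(k)}=y_k$ on $I$.

The set of times at which this identity holds for some automorphism fixing $j$ is closed, and we have shown that it is dense. It therefore contains all times. If $\rho$ can only be the identity, then $y\equiv\tilde y$, and \eqref{eq:recover} gives $x\equiv\tilde x$.
\qed

\subsection{Proof of Theorem~\ref{thm:brownian}}

Choose $k\in\cS_i\setminus\cS_j$. For fixed $B$ the map $x_o\mapsto x(1)$ is a diffeomorphism. So the law of $(x(1),B)$ is also absolutely continuous with respect to the product of Lebesgue and Wiener measure. It thus suffices to prove the statement when $B$ is a standard Brownian motion and $x(1)$ is fixed outside a null set. In particular we may assume that $\partial_kf_i(y(1))\neq0$. The trajectory is now deterministic on $[1,\infty)$, and on $[0,1]$ it is found by solving \eqref{eq:masked} backwards.

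For $\ell\neq j$ and $s\in[0,1]$ put
\[
Z_\ell(s)=\dot y_\ell(1-s)-\dot y_\ell(1).
\]
We have $\dot y_\ell(t)=f_\ell(y(t))-e^{-t}+B_\ell(1-t)$, and $y$ is of class $C^1$. Hence $Z(s)=B(s)+\int_0^sb$, with $b$ continuous and adapted to $B$. The law of such a process is absolutely continuous with respect to Wiener measure. Indeed, if $b$ is set to zero once $\int\|b\|^2$ reaches $N$, then Girsanov's theorem \cite{LiptserShiryaev} gives a law equivalent to Wiener measure. The modified process equals $Z$ with probability tending to one as $N\to\infty$.

On $[0,1]$ each $y_\ell$ with $\ell\neq j$ is an affine function of $Z_\ell$. The output $y_j$ is determined by the $y_\ell$, $\ell\in\cN_j$, through the equation of agent $j$. Consequently $\hat x$ is a function of $Z$ that does not depend on $Z_k$, while
\[
x_{o,i}=H(Z):=x_i(1)-\int_0^1f_i(y(t))\,dt .
\]
By absolute continuity we may now let $Z$ be a standard Brownian motion. Condition on its components other than $Z_k$. It remains to show that $H$, as a function of $Z_k$, takes any given value $c$ with probability zero.

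The derivative of $H$ in a direction $\zeta$ is
\[
\partial_\zeta H=\int_0^1\partial_kf_i(y(t))\int_0^{1-t}\zeta(s)\,ds\,dt .
\]
The first factor is continuous and nonzero at $t=1$. So at every path, $\partial_\zeta H\neq0$ for some polynomial $\zeta$ with rational coefficients and $\zeta(0)=0$. Hence $\{H=c\}$ is a countable union of sets $\{H=c,\ \partial_\zeta H\neq0\}$. Such a set meets each line parallel to $\zeta$ in isolated points. Since $\zeta$ lies in the Cameron--Martin space, $Z_k$ is the sum of a nondegenerate Gaussian multiple of $\zeta$ and an independent process. By Fubini's theorem each of these sets has probability zero.
\qed

\begin{thebibliography}{99}

\bibitem{AlbertiniSontag}
F.~Albertini and E.~D. Sontag. For neural networks, function determines form. {\em Neural Networks}, 6:975--990, 1993.

\bibitem{AltafiniCDC}
C.~Altafini. A dynamical approach to privacy preserving average consensus. In {\em 58th IEEE Conf. on Decision and Control}, 2019. arXiv:1808.08085.

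\bibitem{Altafini}
C.~Altafini. A system-theoretic framework for privacy preservation in continuous-time multiagent dynamics. {\em Automatica}, 122:109253, 2020. arXiv:1904.11246.

\bibitem{BerrySauer}
T.~Berry and T.~Sauer. Reconstruction of network dynamics from partial observations. arXiv:2404.13088, 2024.

\bibitem{FrizShekhar}
P.~Friz and A.~Shekhar. Doob--Meyer for rough paths. {\em Bull. Inst. Math. Acad. Sin. (N.S.)}, 8:73--84, 2013.

\bibitem{HairerPillai}
M.~Hairer and N.~S. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. {\em Ann. Probab.}, 41:2544--2598, 2013.

\bibitem{Hardy}
G.~H. Hardy. Weierstrass's non-differentiable function. {\em Trans. Amer. Math. Soc.}, 17:301--325, 1916.

\bibitem{Hirschorn}
R.~M. Hirschorn. Invertibility of multivariable nonlinear control systems. {\em IEEE Trans. Automatic Control}, 24:855--865, 1979.

\bibitem{Joly}
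R.~Joly. Observation and inverse problems in coupled cell networks. {\em Nonlinearity}, 25:657--676, 2012. arXiv:1103.1720.

\bibitem{KLU}
Y.~Kurylev, M.~Lassas, and G.~Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. {\em Invent. Math.}, 212:781--857, 2018.

\bibitem{LiKhaneja}
J.-S. Li and N.~Khaneja. Ensemble control of Bloch equations. {\em IEEE Trans. Automatic Control}, 54:528--536, 2009.

\bibitem{LiptserShiryaev}
R.~S. Liptser and A.~N. Shiryaev. {\em Statistics of Random Processes I}. Springer, 2nd edition, 2001. Chapters 6 and 7.

\bibitem{Martinelli}
A.~Martinelli. Structural foundations of nonlinear systems with unknown inputs: the UID-induced normal form and minimal-sensing structure-from-motion. arXiv:2610.05939, 2026.

\bibitem{Mo}
Y.~Mo and R.~M. Murray. Privacy preserving average consensus. {\em IEEE Trans. Automatic Control}, 62:753--765, 2017.

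\bibitem{Nozari}
E.~Nozari, P.~Tallapragada, and J.~Cort\'es. Differentially private average consensus: obstructions, trade-offs, and optimal algorithm design. {\em Automatica}, 81:221--231, 2017.

\bibitem{Rezazadeh}
N.~Rezazadeh and S.~S. Kia. Privacy preservation in continuous-time average consensus algorithm via deterministic additive obfuscation signals. arXiv:1904.05286, 2019.

\bibitem{SontagWang}
E.~D. Sontag and Y.~Wang. Uniformly universal inputs. In {\em Analysis and Design of Nonlinear Control Systems}. Springer, 2008.

\bibitem{Sussmann79}
H.~J. Sussmann. Single-input observability of continuous-time systems. {\em Math. Systems Theory}, 12:371--393, 1979.

\bibitem{Sussmann92}
H.~J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. {\em Neural Networks}, 5:589--593, 1992.

\bibitem{Vanelli}
M.~Vanelli and J.~M. Hendrickx. Local identifiability of networks with nonlinear node dynamics. arXiv:2412.08472, 2024.

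\bibitem{WangHeLiao}
A.~Wang, H.~He, and X.~Liao. Event-triggered privacy-preserving average consensus for multiagent networks with time delay: an output mask approach. {\em IEEE Trans. Systems, Man, and Cybernetics: Systems}, 51(7), 2021.

\bibitem{WangShi}
L.~Wang, I.~R. Manchester, J.~Trumpf, and G.~Shi. Initial-value privacy of linear dynamical systems. arXiv:2008.10193, 2020.

\bibitem{Ye}
F.~Ye, X.~Cao, M.-Y. Chow, and L.~Cai. Privacy-preserving average consensus: fundamental analysis and a generic framework design. {\em IEEE Trans. Information Theory}, 70(4), 2024.

\end{thebibliography}

\end{document}
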